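\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\M}{\mathtt{M}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\Sh}{\mathrm{Sh}}
\newcommand{\mmreg}{\textsc{mmreg}}
\newcommand{\grow}{\textsc{grow}}
\newcommand{\fd}{\lfloor d/2\rfloor}

\title{An Upper Bound Theorem for Csisz\'ar-Sanov-Chernoff Bounds\\ in Canonical Generalized Linear Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a one-dimensional exponential family, the log-likelihood ratio statistic exceeds $t$ with probability at most $2e^{-t}$, whatever the null. We determine what replaces the factor $2$ in dimension $d$, for sufficient statistics $Y=\sum_{i=1}^N X_iv_i$ with arbitrary $v_i\in\reals^d$ and independent real $X_i$ that have moment generating functions near $0$. For $t\ge1$ the factor is at most $N^{\fd}(2dt\log 3N)^{O(d)}$. The exponent $\fd$, which is that of McMullen's Upper Bound Theorem for polytopes, cannot be lowered. The same term governs the worst-case growth rate of e-variables against the complement of a Kullback-Leibler ball. If the $N$ variables may be sampled repeatedly and adaptively, the exponent rises to $d$. For that case we give an explicit anytime-valid threshold at level $\delta$, with leading terms $d\log(N/d)+d\log\log n+\log(1/\delta)$ at time $n$; none of the three coefficients can be lowered. For $n$ i.i.d.\ draws from any law on $N$ points of $\reals^d$, the first bound holds for every $n$ with exponent $\lceil d/2\rceil$, and with the optimal exponent $\fd$ once $n\ge4(d+1)t$.
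\end{abstract}

\section{Introduction}
E-variables measure evidence in a way that remains valid under optional continuation \citep{GHK24}, and each of them yields a concentration inequality through Markov's inequality. \citet{GHB24} used this link to extend the Csisz\'ar-Sanov-Chernoff (CSC) bound from convex sets \citep{Csiszar84} to sets that \emph{surround} the null. Their central example is the complement of a Kullback-Leibler (KL) ball of radius $t$. In dimension one its probability is at most $2e^{-t}$, for every null and every sample size. In dimension $d>1$ they replace the factor $2$ by the exponential of a minimax regret. For a fixed family and a radius proportional to the sample size $n$, they show that this regret is $\frac{d-1}{2}\log n+O(1)$. They leave open whether the bound is informative for constant radius, and whether it has an anytime-valid version.

In this paper we look for the counterpart of the factor $2$ itself: a factor that depends neither on the probabilities under the null nor on how well the model is conditioned.

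Formally, let $\nu_1,\ldots,\nu_N$ be laws on $\reals$ whose cumulant generating functions $\Lambda_i(u)=\log\int e^{ux}d\nu_i(x)$ are finite near $0$, and let $v_1,\ldots,v_N\in\reals^d$. Under the null $P_0$, the variables $X_i\sim\nu_i$ are independent, and $Y=\sum_iX_iv_i$. Let $\Theta$ be the set of $\theta\in\reals^d$ for which every $v_i^\top\theta$ is interior to the domain of $\Lambda_i$, and put
\[
\Lambda(\theta)=\sum_i\Lambda_i(v_i^\top\theta),\qquad
L(\theta)=\theta^\top Y-\Lambda(\theta),\qquad
I(y)=\sup_{\theta\in\Theta}\{\theta^\top y-\Lambda(\theta)\}.
\]
The exponential family generated by $P_0$ is $dP_\theta=e^{L(\theta)}dP_0$. Thus $I(Y)$ is the log-likelihood ratio statistic, and $I(\mu)=D(P_\theta\|P_0)$ when $P_\theta$ has mean $\mu$. The surrounding set of interest is $\M_1=\{\mu:I(\mu)\ge t\}$. This setting contains logistic, Poisson, Gamma and all other canonical generalized linear models with scalar responses, with any design, any offsets and any true parameter in the interior of the parameter space. Replicating a design point does not increase $N$, because the sum of the replicates is again a real random variable.

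In Section~\ref{sec:adaptive} we allow the $N$ laws to be sampled repeatedly and adaptively, and prove an anytime-valid CSC bound whose main factor is $\binom Nd$. Section~\ref{sec:fixed} contains the main result, Theorem~\ref{thm:main}. For a fixed design and $t\ge1$,
\begin{equation}\label{eq:intro}
P_0(Y\in\M_1)\le N^{\fd}\,(2dt\log 3N)^{Cd}\,e^{-t},
\end{equation}
with $C$ an absolute constant. Both powers of $N$ are optimal. For fixed $d\ge2$ and a fixed level below $1/2$, the worst-case critical value of the likelihood ratio test is therefore asymptotic to $\fd\log N$ for fixed designs, and to $d\log N$ for $N$ adaptive draws. The two numbers count different geometric objects. A polytope with $N$ facets has $O(N^{\fd})$ vertices, whereas an arrangement of $N$ hyperplanes can have order $N^d$ of them. Section~\ref{sec:iid} transfers \eqref{eq:intro} to i.i.d.\ samples from any law on $N$ points, and Section~\ref{sec:proof} proves the key lemma.

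The closest earlier result for fixed designs is that of \citet{CPZ26}. For binary logistic regression with $N\ge d\ge3$, they show that the worst-case $(1-\delta)$-quantile of $I(Y)$ is $d\log(eN/d)+\log(1/\delta)$ up to constant factors. We obtain their upper bound for arbitrary response laws, and we identify the leading constant over this class when $\log d=o(\log N)$. Earlier anytime-valid bounds are discussed beneath Corollary~\ref{cor:anytime}.

\subsection{The R\^ole of the One-Dimensional Families}
Let $k_i(u)=u\Lambda_i'(u)-\Lambda_i(u)$ be the KL divergence of the $u$-tilt of $\nu_i$ from $\nu_i$, so that
\[
K(\theta):=D(P_\theta\|P_0)=\sum_ik_i(v_i^\top\theta).
\]
We have $k_i(0)=0$ and $k_i'(u)=u\Lambda_i''(u)$. The sublevel sets of $k_i$ are therefore intervals. In particular,
\begin{equation}\label{eq:quasi}
\theta\in\operatorname{conv}\{\theta_0,\ldots,\theta_d\}
\quad\Longrightarrow\quad
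K(\theta)\le\sum_i\max_jk_i(v_i^\top\theta_j)\le\sum_jK(\theta_j).
\end{equation}
In proofs we fix compact intervals $U_i$, interior to the domain of $\Lambda_i$ and with $0$ in their interior, and work on
\[
\Theta_U=\{\theta:v_i^\top\theta\in U_i\text{ for all }i\}.
\]
If the $v_i$ span $\reals^d$, this is a bounded polytope. No bound will depend on the $U_i$, so monotone convergence lets us return to $\Theta$. A \emph{basis} is a set of $d$ indices whose vectors $v_i$ are linearly independent.

\subsection{Background on GROW e-variables and regret}
An e-variable is a statistic $S=s(Y)\ge0$ with $\E_{P_0}[S]\le1$. Let $\cH_1$ be the set of all distributions on the support of $Y$ with mean in $\M_1$. Following \citet{GHK24}, the worst-case optimal growth rate is
\[
\grow=\sup_S\inf_{P\in\cH_1}\E_P[\log S],
\]
where $S$ ranges over e-variables for which the expectations are defined. For $\cA\subset\Theta$, the \citet{Shtarkov87} sum of $\cA$ and the minimax regret of the KL ball are
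\[
\Sh(\cA)=\E_{P_0}\Big[\sup_{\theta\in\cA}e^{L(\theta)}\Big],\qquad
\mmreg(t)=\log\Sh(\{K\le t\}).
\]
The next proposition is a version of the CSC theorem of \citet{GHB24}. We use the whole ball where they use its boundary, which removes the need for regularity conditions.

\begin{proposition}\label{prop:csc}{\bf [Regret controls tails and growth]}
For $t>0$ and every value of $Y$,
\begin{equation}\label{eq:local}
\sup\{L(\theta):K(\theta)\le t\}\ge\min\{t,I(Y)\}.
\end{equation}
Hence $P_0(Y\in\M_1)\le e^{\mmreg(t)-t}$ and $\grow\ge t-\mmreg(t)$.
\end{proposition}
\begin{proof}
Suppose that $K(\theta)>t$, and put $\psi(a)=\Lambda(a\theta)$. Choose $a\in(0,1)$ with $K(a\theta)=a\psi'(a)-\psi(a)=t$. If $\theta^\top Y\ge\psi'(a)$, then $L(a\theta)\ge t$. Otherwise the concave function $a'\mapsto L(a'\theta)$ has negative slope at $a$, so $L(a\theta)\ge L(\theta)$. This proves \eqref{eq:local}, for any point of $\reals^d$ in place of $Y$.

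If $\mmreg(t)<\infty$, then $S=e^{-\mmreg(t)}\sup_{K(\theta)\le t}e^{L(\theta)}$ is an e-variable. Its logarithm is convex in $Y$, bounded below, and at least $t-\mmreg(t)$ on $\M_1$. Now apply Markov's and Jensen's inequalities.
\end{proof}

\section{Adaptive Sampling}\label{sec:adaptive}
At each time $s=1,2,\ldots$ an experimenter uses the past to choose an index $A_s\in\{1,\ldots,N\}$, and observes $Z_s$ with conditional law $\nu_{A_s}$. Let $n_i(s)$ count the draws of index $i$ up to time $s$, and put
\[
L_s(\theta)=\sum_{r\le s}\big(Z_r\,v_{A_r}^\top\theta-\Lambda_{A_r}(v_{A_r}^\top\theta)\big),\qquad
K_s(\theta)=\sum_in_i(s)k_i(v_i^\top\theta),\qquad
\hat L_s=\sup_{\Theta}L_s.
\]
For each $\theta\in\Theta$, the process $e^{L_s(\theta)}$ is a martingale with mean one.

\begin{theorem}\label{thm:adaptive}{\bf [CSC Theorem for adaptive sampling]}
Let $v_1,\ldots,v_N$ span $\reals^d$. For real $n,t>0$ put
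\[
R(n,t)=\binom Nd\,e^{3d}\Big(5+2\big(1+\tfrac td\big)\log\big(1+\tfrac nd\big)\Big)^d.
\]
For every sampling rule and every stopping time $\tau\le n$,
\begin{equation}\label{eq:adaptive}
\E\big[\sup\{e^{L_\tau(\theta)}:K_\tau(\theta)\le t\}\big]\le R(n,t).
\end{equation}
Consequently $P(\exists s\le n:\hat L_s\ge t)\le R(n,t)e^{-t}$.
\end{theorem}
\begin{proof}
We build a prior on the vertices of a hyperplane arrangement. We then round $\theta$ to one of these vertices, as is done in separable programming.

\emph{The prior.} Put $\eta=d/t$ and $\kappa_l=\frac tn((1+\eta)^l-1)$ for $l\ge0$, so that $\kappa_{l+1}-\kappa_l=\eta(\kappa_l+t/n)$. The \emph{knots} of index $i$ are the following points of $U_i$. The point $0$ and the two endpoints are knots of weight $1$. Every other point with $k_i(u)=\kappa_l$, $l\ge1$, is a knot of weight $e^{-\eta\kappa_{l-1}}$. Each such level is attained at most twice. The total weight of the knots of one index is therefore at most
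\begin{align*}
5+2\int_0^\infty e^{-\frac dn((1+\eta)^x-1)}dx
&=5+\frac2{\log(1+\eta)}\int_0^\infty\frac{e^{-zd/n}}{1+z}\,dz\\
&\le5+2\big(1+\tfrac td\big)\log\big(1+\tfrac nd\big)=:\Omega.
\end{align*}
Here the last integral equals $\E\log(1+\frac ndE)$ for a standard exponential $E$, and we used Jensen's inequality.

A basis, together with one knot for each of its indices, determines a point $w$ by requiring that $v_i^\top w$ equal the chosen knots. We keep those $w$ that lie in $\Theta_U$, and give each the product $\omega(w)$ of its $d$ weights. Counting with multiplicity, $\sum_w\omega(w)\le\binom Nd\Omega^d$.

\emph{Rounding.} Fix a sample path, a time $s\le n$ and $\theta\in\Theta_U$ with $K_s(\theta)\le t$. Write $u_i=v_i^\top\theta$. If $n_i(s)=0$, let $J_i=U_i$. Otherwise let $J_i$ be an interval between consecutive knots that contains $u_i$. Call its endpoints $u'$ and $u''$, with $u'$ nearer to $0$.

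On $J_i$, the function $\Lambda_i$ lies below its chord and above its tangent at $u''$. The distance between these two lines is largest at $u'$, where it equals
\[
k_i(u'')-k_i(u')-u'\big(\Lambda_i'(u'')-\Lambda_i'(u')\big)
\le k_i(u'')-k_i(u')\le\eta\big(k_i(u_i)+t/n\big).
\]
Replace each $\Lambda_i$ in $L_s$ by its chord. This gives an affine function $\tilde L\le L_s$ on the bounded polytope $\{\theta':v_i^\top\theta'\in J_i\text{ for all }i\}$, which contains $\theta$. Let $w$ be a vertex that maximizes $\tilde L$. Then
\[
L_s(w)\ge\tilde L(w)\ge\tilde L(\theta)\ge L_s(\theta)-\eta K_s(\theta)-\eta ts/n\ge L_s(\theta)-2d.
\]
The constraints active at $w$ contain a basis, so $w$ is one of our points. Both endpoints of $J_i$ have weight at least $e^{-\eta n_i(s)k_i(u_i)}$. Hence $\omega(w)\ge e^{-\eta t}=e^{-d}$, and
\[
e^{L_s(\theta)}\le e^{3d}\sum_w\omega(w)e^{L_s(w)}.
\]
Optional stopping gives \eqref{eq:adaptive}. For the last claim, note that the proof of \eqref{eq:local} applies pathwise to $L_s$ and $K_s$. Stop when $\hat L_s\ge t$ first occurs, or at time $\lfloor n\rfloor$, and use Markov's inequality.
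\end{proof}

\begin{corollary}\label{cor:anytime}{\bf [Anytime-valid threshold]}
In the setting of Theorem~\ref{thm:adaptive}, let $0<\delta<1$, $\ell_n=\log\log(e+n/d)$ and
\[
x_n=d\log\frac Nd+d\,\ell_n+\log\frac1\delta+7d+2\log(3+2\ell_n).
\]
With probability at least $1-\delta$, we have $\hat L_n<x_n+2d\log(1+x_n/d)$ for all $n\ge1$.
\end{corollary}
\begin{proof}
For $j\ge0$ define $n^{(j)}$ by $\log(1+n^{(j)}/d)=2^j$. Then $R(n^{(j)},t)\le\big(7e^42^j\frac Nd(1+\frac td)\big)^d$. Put
\[
x^{(j)}=d\log\big(7e^42^jN/d\big)+\log\frac{(j+1)(j+2)}\delta,\qquad
t^{(j)}=x^{(j)}+2d\log(1+x^{(j)}/d).
\]
Since $1+z+2\log(1+z)\le(1+z)^2$ for $z\ge1$, we get $R(n^{(j)},t^{(j)})e^{-t^{(j)}}\le\delta/((j+1)(j+2))$. These numbers sum to $\delta$. The least $j$ with $n\le n^{(j)}$ satisfies $2^j\le2e^{\ell_n}$ and $j\le1+2\ell_n$, so $x^{(j)}\le x_n$.
\end{proof}

The threshold is the same for every null. Inverting the test therefore gives a convex confidence sequence in any canonical generalized linear model with $N$ design points.

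The bound of \citet{KK21} is also free of the laws, but it does not use the linear structure. Applied to all $N$ indices, it gives a threshold of order $N\log\log n+\log(1/\delta)$. Other multivariate bounds cover models that ours do not, but involve quantities that depend on the model. These are bounds on the Hessian of $\Lambda$ in \citet{Maillard18}, a Bregman information gain in \citet{CSMG23}, and a bound on $\|\theta\|$ with a Lipschitz constant in \citet{LYJ24}.

Drawing every index once recovers the fixed design. Corollary~\ref{cor:anytime} then bounds the $(1-\delta)$-quantile of $I(Y)$ by an absolute constant times $d\log(eN/d)+\log(1/\delta)$, for arbitrary response laws.

\section{Fixed Designs}\label{sec:fixed}
\subsection{CSC Theorem for KL balls}
When the design is fixed in advance, most vertices of the arrangement are irrelevant. We show that a single polytope can take its place. Throughout, we abbreviate
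\[
\rho(t)=d\log(2dt\log 3N).
\]

\begin{theorem}\label{thm:main}{\bf [Upper Bound Theorem for KL balls]}
There is an absolute constant $C$ with the following property. For all $N,d\ge1$, all independent real $X_1,\ldots,X_N$ with moment generating functions near $0$, all $v_1,\ldots,v_N\in\reals^d$ and all $t\ge1$,
\[
\mmreg(t)\le\fd\log N+C\rho(t).
\]
Consequently
\[
P_0(Y\in\M_1)\le N^{\fd}e^{C\rho(t)-t}
\qquad\text{and}\qquad
\grow\ge t-\fd\log N-C\rho(t).
\]
\end{theorem}

The proof uses two facts. The first is a consequence of the Upper Bound Theorem of \citet{McMullen70}: a $d$-dimensional polytope with $F$ facets has at most $2F^{\fd}$ vertices. The second, proved in Section~\ref{sec:proof}, says that the regret of a simplex of parameters has a bound free of $N$.

\begin{lemma}\label{lem:simplex}{\bf [Regret of a simplex]}
Let $\theta_0,\ldots,\theta_d\in\Theta$ and $G\ge1$ satisfy $\sum_jK(\theta_j)\le G$. Then
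\[
\Sh(\operatorname{conv}\{\theta_0,\ldots,\theta_d\})\le(2dG)^{C_1d},
\]
where $C_1$ is an absolute constant.
\end{lemma}

\begin{proof}{\bf [of Theorem~\ref{thm:main}]}
The bound increases with $d$ and $N$, so we may assume that the $v_i$ are nonzero and span $\reals^d$. Let $\cB=\{\theta\in\Theta_U:K(\theta)\le t\}$. This set need not be convex. We replace it by a random polytope, adapting the random sampling method of computational geometry \citep{HW87,CS89}.

\emph{Step 1: a random polytope.} Let $E_1,\ldots,E_N$ be independent standard exponential variables, independent of the data. Put
\[
J_i=\{u\in U_i:k_i(u)\le tE_i\},\qquad
\Pi=\{\theta:v_i^\top\theta\in J_i\text{ for all }i\}.
\]
Almost surely each $J_i$ is a compact interval with $0$ in its interior. So $\Pi$ is a $d$-dimensional polytope with at most $2N$ facets. For every $\theta\in\cB$,
\begin{equation}\label{eq:catch}
\Pr(\theta\in\Pi)=\prod_ie^{-k_i(v_i^\top\theta)/t}=e^{-K(\theta)/t}\ge1/e.
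\end{equation}

\emph{Step 2: its vertices have small divergence.} Each vertex of $\Pi$ is determined by a basis $B$ and a choice of left or right endpoint of $J_i$ for every $i\in B$. There are at most $(2N)^d$ such choices. Fix one, and let $w$ be the point it determines, which is a function of $(E_i)_{i\in B}$.

If $w\notin\Theta_U$, then $w\notin\Pi$. Otherwise put $K'=\sum_{i\notin B}k_i(v_i^\top w)$. Then $K(w)\le t\sum_{i\in B}E_i+K'$. Given $(E_i)_{i\in B}$, the event $w\in\Pi$ has probability $e^{-K'/t}$. Therefore
\[
\E\big[\mathbf 1_{w\in\Pi}\,e^{K(w)/(2t)}\big]\le\E\big[e^{\sum_{i\in B}E_i/2}\big]=2^d.
\]
Let $T=2td\log(24N)$, and call $\Pi$ \emph{good} if $K\le T$ at all of its vertices. By Markov's inequality and a union bound, $\Pi$ fails to be good with probability at most $(4N)^de^{-T/(2t)}\le1/6$.

Together with \eqref{eq:catch}, this shows that each $\theta\in\cB$ lies in a good $\Pi$ with probability at least $1/e-1/6>1/5$. For every value of the data, it follows that
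\[
\sup_{\theta\in\cB}e^{L(\theta)}\le5\,\E_\Pi\Big[\mathbf 1_{\Pi\text{ good}}\sup_{\theta\in\Pi}e^{L(\theta)}\Big].
\]
By Fubini's theorem, $\Sh(\cB)\le5\sup_{\Pi\text{ good}}\Sh(\Pi)$.

\emph{Step 3: counting simplices.} Fix a good $\Pi$. By Carath\'eodory's theorem and \eqref{eq:quasi}, we have $K\le(d+1)T$ on all of $\Pi$.

Move the $2N$ bounding hyperplanes inward by small generic amounts. The result is a simple polytope $\Pi'\subset\Pi$ with at most $2(2N)^{\fd}$ vertices. Each vertex of a simple polytope lies in exactly $d!$ complete flags of faces. The barycentric subdivision of $\Pi'$ has one simplex for each flag, and Lemma~\ref{lem:simplex} applies to every one of them with $G=(d+1)^2T$.

The Shtarkov sum is subadditive under unions. Letting $\Pi'$ increase to the interior of $\Pi$ and using the continuity of $L$, we obtain
\[
\Sh(\cB)\le10\,d!\,(2N)^{\fd}\big(2d(d+1)^2T\big)^{C_1d}\le N^{\fd}e^{C\rho(t)}.
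\]
This bounds $\mmreg(t)$. The other two claims follow from Proposition~\ref{prop:csc}.
\end{proof}

\subsection{Both exponents are optimal}
One construction serves for both theorems. Under adaptive sampling, one parameter together with a stopping rule gains a factor of order $N/d$. In a fixed design, a second parameter does the work of the stopping rule.

\begin{proposition}\label{prop:lower}{\bf [Lower bounds]}
Let $2\le d\le N$ and $t>0$. Put $h=\fd$ in case {\rm(a)} and $h=d$ in case {\rm(b)}, and let $m=\lfloor N/h\rfloor$. There are Bernoulli laws $\nu_i$ and vectors $v_i\in\reals^d$ for which the following event has probability at least
\begin{equation}\label{eq:lower}
\big(1-\exp(-me^{-1-t/h})\big)^h:
\end{equation}
\begin{enumerate}
\item[\rm(a)] the event $I(Y)\ge t$;
\item[\rm(b)] the event $\max_{s\le N}\hat L_s\ge t$, for a suitable sampling rule and $v_i$ that span $\reals^d$.
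\end{enumerate}
\end{proposition}
\begin{proof}
Put $\beta=1+t/h$, $p=e^{-\beta}$ and $\Gamma=1+8\beta$. All laws are Bernoulli$(p)$. Arrange $hm$ of the indices in $h$ blocks, as pairs $(b,j)$ with $b\le h$ and $j\le m$. The remaining indices get the zero vector. The probability that every block contains a success is at least \eqref{eq:lower}, and we work on this event. Write $e_1,\ldots,e_d$ for the standard basis.

(a) Let $v_{bj}=\Gamma^je_{2b-1}+\Gamma^{2j}e_{2b}$, and let $j$ be the position of the last success in block $b$. Choose the two parameters of this block so that
\[
u_{j'}:=v_{bj'}^\top\theta=\beta(2z-z^2),\qquad z=\Gamma^{j'-j}.
\]
Position $j$ contributes $\beta-\log(1-p+pe^\beta)\ge\beta-\log2$ to $L(\theta)$. A position $j'>j$ has a failure and $u_{j'}<0$, so its contribution is nonnegative. A position $j'<j$ has $0\le u_{j'}\le2\beta z$ and contributes at least $-u_{j'}$. These $u_{j'}$ sum to at most $2\beta/(\Gamma-1)=1/4$. Each block thus contributes at least $\beta-1$, and $L(\theta)\ge t$.

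(b) Let $v_{bj}=\Gamma^je_b$. In each block draw $j=1,2,\ldots$ and leave the block at its first success $j$. Choose $\theta$ so that $u_{j'}=\beta\Gamma^{j'-j}$. Positions $j'>j$ are never drawn, and the estimates of (a) apply to the others.
\end{proof}

Let $c_{\rm fix}$ be the infimum of the $t>0$ such that $P_0(I(Y)\ge t)\le\delta$ in every model with the given $N$ and $d$. Define $c_{\rm seq}$ in the same way for $\max_{s\le n}\hat L_s$, over all spanning designs and all sampling rules.

\begin{corollary}\label{cor:exact}{\bf [Worst-case critical values and growth rate]}
Let $2\le d\le N\le n$ and $0<\delta<1/2$. With absolute implied constants,
\begin{align*}
c_{\rm fix}&=\fd\log N+\log(1/\delta)+O\big(d\log(d\log(N/\delta))\big),\\
c_{\rm seq}&=d\log(N/d)+\log(1/\delta)+O\big(d\log\log(4n/\delta)\big).
\end{align*}
For $t\ge\max\{1,\fd\log N\}$, the infimum of $\grow$ over all fixed-design models is
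\[
t-\fd\log N+O(d\log(dt)).
\]
\end{corollary}
\begin{proof}
The upper bounds on the critical values follow by inserting the displayed values in Theorem~\ref{thm:main}, and from Corollary~\ref{cor:anytime}.

For the lower bounds, put $x=\log(1/\delta)$. Since $1-e^{-z}>z/e$ on $(0,1]$, the quantity \eqref{eq:lower} exceeds $(m/e^2)^he^{-t}$ whenever $t\ge h\log m$. If $x\ge2h$, it therefore exceeds $\delta$ at $t=h\log m+x-2h$. If $x<2h$, take $t=h\log m-h-h\log\log(2h)$, where it equals $(1-\frac1{2h})^h\ge1/2$. In both cases the critical value is at least this $t$; if $t\le0$ that is trivial. Now use $m\ge N/(2h)$.

The lower bound on $\grow$ is in Theorem~\ref{thm:main}. In the model of Proposition~\ref{prop:lower}(a), $\cH_1$ contains the point mass at every possible value of $Y$ in $\M_1$. Markov's inequality then gives $\grow\le-\log P_0(Y\in\M_1)\le t-h\log(m/e^2)$.
\end{proof}

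When $d$ is odd, the construction in (a) leaves one coordinate free. Using it as an intercept can only increase $I(Y)$, and it turns the example into a logistic regression without offsets. For odd $d\ge3$, the formula for $c_{\rm fix}$ therefore also holds for the narrower class studied by \citet{CPZ26}.

The coefficient of $\log\log n$ in Corollary~\ref{cor:anytime} is optimal as well. Take $N=d$, $v_i=e_i$ and standard normal laws. By \citet{DE56}, the partial sums $S_r$ of one index satisfy $\max_{r\le n/d}S_r^2/(2r\log\log n)\to1$ in probability. Sample each index in turn until $S_r^2/(2r)\ge(1-\epsilon)\log\log n$. With probability tending to one, this gives $\hat L_s\ge(1-\epsilon)d\log\log n$ for some $s\le n$.

\section{Regret and tail bounds for i.i.d.\ data}\label{sec:iid}
We now turn to sample means, the main case of \citet{GHB24}. Let $Z_1,Z_2,\ldots$ be i.i.d.\ with a law $P_0'$ on points $x_1,\ldots,x_N\in\reals^d$. Write $\Lambda_0$ for its cumulant generating function and $P_\theta'$ for its tilts. This covers all log-linear models on a table with $N$ cells. In this section,
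\[
L_s(\theta)=\sum_{r\le s}\big(\theta^\top Z_r-\Lambda_0(\theta)\big),\qquad
\hat L_s=\sup_\theta L_s(\theta),\qquad
\Sh_s(\cA)=\E\Big[\sup_{\theta\in\cA}e^{L_s(\theta)}\Big].
\]

\begin{theorem}\label{thm:iid}{\bf [CSC Theorem uniform in the sample size]}
There is an absolute constant $C$ such that the following holds for every $P_0'$ with at most $N$ atoms in $\reals^d$, every integer $n\ge1$ and every $t\ge1$. Let $\alpha=\fd$ if $n\ge4(d+1)t$, and $\alpha=\lceil d/2\rceil$ otherwise. Then the ball $\cB=\{\theta:nD(P_\theta'\|P_0')\le t\}$ satisfies $\Sh_n(\cB)\le N^\alpha e^{C\rho(t)}$, and
\begin{equation}\label{eq:iid}
P\big(\exists s\in[n,2n]:\hat L_s\ge t\big)\le N^\alpha e^{C\rho(t)-t}.
\end{equation}
Conversely, let $2\le d<N$, $h=\fd$ and $m=\lfloor(N-1)/h\rfloor$. For every $n\ge d$ and $t\ge h\log m$, some such $P_0'$ has $P(\hat L_n\ge t)\ge(m/2e^3)^he^{-t}$.
\end{theorem}
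\begin{proof}
The process $\sup_{\cA}e^{L_s}$ is a nonnegative submartingale, so $\Sh_s(\cA)$ is nondecreasing in $s$. By the argument for \eqref{eq:local} and Doob's inequality, the probability in \eqref{eq:iid} is at most $\Sh_{2n}(\cB)e^{-t}$. The pair $(2n,2t)$ gives the same $\cB$ and $\alpha$ as $(n,t)$. It therefore suffices to bound $\Sh_n(\cB)$.

Write $\pi_\lambda$ for the Poisson law with mean $\lambda$. Since $\pi_n$ has median $n$, we have $\pi_\lambda[n,\infty)\ge1/2$ for $\lambda\ge n$. Take an independent sample size $M\sim\pi_{\lambda_0}$. The $N$ cell counts are then independent Poisson variables, to which Theorem~\ref{thm:main} applies. Tilt the $i$th count by $\theta^\top x_i+c$, and put $\lambda=\lambda_0e^{c+\Lambda_0(\theta)}$. The likelihood ratio and the KL divergence of this tilt are
\begin{equation}\label{eq:poisson}
\frac{\pi_\lambda(M)}{\pi_{\lambda_0}(M)}\,e^{L_M(\theta)}
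\qquad\text{and}\qquad
D(\pi_\lambda\|\pi_{\lambda_0})+\lambda D(P_\theta'\|P_0').
\end{equation}

\emph{All $n$.} Take $\lambda_0=n$, $v_i=(x_i,1)\in\reals^{d+1}$ and $c=-\Lambda_0(\theta)$, so that $\lambda=n$. Theorem~\ref{thm:main} in dimension $d+1$ bounds $\sum_s\pi_n(s)\Sh_s(\cB)$, which is at least $\Sh_n(\cB)/2$. This gives the exponent $\lceil d/2\rceil$.

\emph{The case $n\ge4(d+1)t$.} We remove the extra dimension. By the centerpoint theorem \citep{Rado46}, there is a point $o$ such that every closed half-space containing $o$ has $P_0'$-mass at least $1/(d+1)$. For $\theta\in\cB$ put $u(x)=\theta^\top x-\Lambda_0(\theta)$ and $b=u(o)$. On a half-space containing $o$ we have $|e^{u/2}-1|\ge|e^{b/2}-1|$. Hence
\[
(e^{b/2}-1)^2\le(d+1)\,\E\big[(e^{u(Z_1)/2}-1)^2\big]\le(d+1)D(P_\theta'\|P_0')\le\frac{(d+1)t}n\le\frac14.
\]
Now take $\lambda_0=3n$ and $v_i=x_i-o\in\reals^d$. Then $\lambda=\lambda_\theta=3ne^{-b}$ satisfies
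\[
n\le\lambda_\theta\le12n,\qquad
\big|\sqrt{\lambda_\theta}-\sqrt{3n}\big|\le\sqrt{12(d+1)t}.
\]
Since $D(\pi_\lambda\|\pi_{\lambda_0})\le(\lambda-\lambda_0)^2/\lambda_0$, the divergence in \eqref{eq:poisson} is at most $t'=120(d+1)t$.

Split $\cB$ into $O(\sqrt{dt})$ classes $\cA$, on each of which $\lambda_\theta\in[\lambda_1,\lambda_2]$ with $\lambda_1\ge n$ and $\sqrt{\lambda_2}-\sqrt{\lambda_1}\le1/4$. The total variation distance between $\pi_{\lambda_1}$ and $\pi_{\lambda_2}$ is at most $\sqrt{\lambda_2}-\sqrt{\lambda_1}$, and $\pi_\lambda(s)$ is unimodal in $\lambda$. In the Poisson model we therefore have
\[
e^{\mmreg(t')}\ge\sum_{s\ge n}\min\{\pi_{\lambda_1}(s),\pi_{\lambda_2}(s)\}\,\Sh_s(\cA)\ge\tfrac14\Sh_n(\cA).
\]
Sum over the classes and apply Theorem~\ref{thm:main} in dimension $d$.

\emph{The converse.} Use the vectors $v_{bj}$ of Proposition~\ref{prop:lower}(a), now with $\beta=2+t/h$ and with $p,\Gamma$ defined from $\beta$ as before. Then $mp\le1$. Give each $v_{bj}$ mass $p/n$, and put the remaining mass at $0$. The sample consists of one point from each block and $n-h$ zeros with probability at least
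\[
(n/2)^h(mp/n)^h(1-h/n)^{n-h}\ge(mp/2e)^h=(m/2e^3)^he^{-t}.
\]
On this event, the parameter $\theta$ of that proof gives the value $\beta$ to the $h$ observed nonzero points, and at most $1/4$ to all other points. Thus $n\Lambda_0(\theta)\le h(pe^\beta+mp)\le2h$, and $L_n(\theta)\ge h\beta-2h=t$.
\end{proof}

For finitely supported nulls, this answers the two questions recalled in the introduction. First, for constant radius $t$ the regret is bounded in $n$. The CSC bound is then below $1$ for all $n$ as soon as $t$ exceeds a number that depends only on $N$ and $d$.

Second, apply \eqref{eq:iid} with $n=2^j$, $j\ge0$, and error probabilities proportional to $\delta/((j+2)\log^2(j+2))$. With probability at least $1-\delta$, simultaneously for all $n$,
\[
\hat L_n\le\lceil d/2\rceil\log N+\log\log3n+\log\frac1\delta
+O\Big(d\log\Big(2d\log\frac{3N\log3n}\delta\Big)\Big).
\]
The multinomial bound of \citet{Agrawal20} is also uniform in $n$ and in the null. It concerns the saturated model, however, and becomes informative only for $t>N-1$.

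\section{Proof of Lemma~\ref{lem:simplex} and further discussion of Theorem~\ref{thm:main}}\label{sec:proof}
Put $\gamma_i=\sum_jk_i(v_i^\top\theta_j)$, so that $\sum_i\gamma_i\le G$. Call an index $i$ \emph{heavy} if $\gamma_i>1/(2(d+1)^3)$, and \emph{light} otherwise. The likelihood ratio is the product of a heavy and a light factor, and these are independent. The Shtarkov sum of the simplex is therefore at most the product of their two Shtarkov sums. We show that each is at most $(2dG)^{O(d)}$.

\paragraph{Heavy indices}
There are $N'\le2(d+1)^3G$ heavy indices. If there are none, their factor is $1$. By \eqref{eq:quasi}, their total divergence is at most $G$ on the simplex. Apply \eqref{eq:adaptive} in the span of their vectors, drawing each heavy index once. Their Shtarkov sum is at most
\[
\Big(e^3N'\big(5+2(1+G)\log(1+N')\big)\Big)^d\le(2dG)^{O(d)}.
\]

\paragraph{Light indices: a monotone family}
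From now on $i$ ranges over light indices, and $\E_i$ denotes integration with respect to $\nu_i$. Let $r_{ij}$ be the density, relative to $\nu_i$, of the $v_i^\top\theta_j$-tilt of $\nu_i$. Put
\[
\bar r_i=\max_jr_{ij},\qquad\xi_{ij}=\log(\bar r_i/r_{ij})\ge0.
\]
For $a=(a_0,\ldots,a_d)$ in the cube $[0,1]^{d+1}$, define
\[
f_{i,a}=\bar r_i\exp\Big(-\sum_ja_j\xi_{ij}\Big),\qquad
q_a=\prod_i\frac{f_{i,a}(X_i)}{\E_if_{i,a}}.
\]
Let $Q_a$ be the law with density $q_a$. If $\sum_ja_j=1$, then $f_{i,a}=\prod_jr_{ij}^{a_j}$, so $q_a$ is the light factor of the likelihood ratio at $\sum_ja_j\theta_j$. It thus suffices to bound $\E[\sup_aq_a]$ over the cube. The advantage of this larger family is that $f_{i,a}$ is nonincreasing in every coordinate of $a$.

We first bound the normalizers from below. By the inequalities of Pinsker and Cauchy-Schwarz,
\[
\E_i\bar r_i-1\le\sum_j\E_i(r_{ij}-1)_+\le\sqrt{(d+1)\gamma_i/2}\le\frac1{2(d+1)}.
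\]
Moreover $f_{i,a}\ge\bar r_i\prod_j(r_{ij}/\bar r_i)\ge\bar r_i-\sum_j(\bar r_i-r_{ij})$. Hence
\begin{equation}\label{eq:norm}
\E_if_{i,a}\ge1/2\quad\text{for all }a\in[0,1]^{d+1}.
\end{equation}

\paragraph{Light indices: divergences are controlled coordinatewise}
Let
\[
g(z)=1-(1+z)e^{-z}=\int_0^zse^{-s}ds,\qquad
\Phi_j(s)=\sum_i\E_i\big[\bar r_i\,g(s\xi_{ij})\big].
\]
We use three properties of $g$ on $[0,\infty)$:
\begin{enumerate}
\item[(i)] $g(z_0+\cdots+z_d)\le(d+1)\sum_jg(z_j)$. This follows from Cauchy-Schwarz, because $g(z)/z^2=\int_0^1se^{-sz}ds$ is decreasing.
\item[(ii)] $e^{-z'}g(z-z')=\int_{z'}^z(s-z')e^{-s}ds\le g(z)-g(z')$ for $z\ge z'$.
\item[(iii)] $g(z)\le2(1-e^{-z/2})^2$, as one sees by comparing derivatives.
\end{enumerate}
Each $\Phi_j$ is continuous and nondecreasing, with $\Phi_j(0)=0$. By (iii),
\[
\bar r_ig(\xi_{ij})\le2\big(\sqrt{\bar r_i}-\sqrt{r_{ij}}\big)^2\le4\sum_l\big(\sqrt{r_{il}}-1\big)^2.
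\]
Since $\E_i(\sqrt{r_{il}}-1)^2\le k_i(v_i^\top\theta_l)$, it follows that $\Phi_j(1)\le4G$.

Now let $c\le b$ coordinatewise, and put $z_j=(b_j-c_j)\xi_{ij}$. Using (i), then $f_{i,c}\le\bar r_ie^{-c_j\xi_{ij}}$ and (ii), we get
\[
f_{i,b}\log\frac{f_{i,b}}{f_{i,c}}-f_{i,b}+f_{i,c}
=f_{i,c}\,g\Big(\sum_jz_j\Big)
\le(d+1)\sum_j\bar r_i\big(g(b_j\xi_{ij})-g(c_j\xi_{ij})\big).
\]
Write $F=\E_if_{i,b}$ and $F'=\E_if_{i,c}$. The integral of the left-hand side equals $F$ times the KL divergence between the normalized densities, plus the nonnegative term $F\log(F/F')-F+F'$. Summing over $i$ and using \eqref{eq:norm},
\begin{equation}\label{eq:coord}
D(Q_b\|Q_c)\le2(d+1)\sum_j\big(\Phi_j(b_j)-\Phi_j(c_j)\big)\qquad\text{whenever }c\le b.
\end{equation}

\paragraph{Light indices: a finite mixture}
Cut the $j$th edge of the cube into at most $\lceil8(d+1)G\rceil$ intervals, on each of which $\Phi_j$ increases by at most $1/(2(d+1))$. This is the device used in classical bracketing arguments for distribution functions.

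Let $a$ lie in a box of the resulting grid, and let $b$ be the upper corner of that box. By \eqref{eq:coord}, every corner $c$ of the box has $D(Q_b\|Q_c)\le d+1$. Write $a=\sum_c\lambda_cc$ as a convex combination of the corners. Because $\log f_{i,a}$ is affine in $a$, we have $\prod_cq_c^{\lambda_c}=\zeta q_a$ for a constant $\zeta>0$. Then
\[
0\le D(Q_b\|Q_a)=\sum_c\lambda_cD(Q_b\|Q_c)+\log\zeta\le d+1+\log\zeta.
\]
Thus $q_a\le e^{d+1}\max_cq_c$ for every value of the data. Each $q_c$ has mean one, so summing over all grid points gives
\[
\E\Big[\sup_aq_a\Big]\le e^{d+1}\big(8(d+1)G+2\big)^{d+1}\le(2dG)^{O(d)}.
\]
This proves Lemma~\ref{lem:simplex}. \qed

\paragraph{Why a quadratic approximation does not suffice}
If the Hessian of $\Lambda$ were nearly constant on the KL ball, a Euclidean net would bound the regret. No such control is available uniformly over all laws. Suppressing an outcome of probability $p$ costs only about $p$ in divergence, while the natural parameter moves arbitrarily far. A ball of bounded radius may therefore contain arbitrarily many widely separated scales.

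Inside a simplex, the functions $\Phi_j$ charge each scale only for the probability mass it affects, and their total increase is $O(dG)$. In the proof, the power of $N$ thus comes entirely from the number of simplices.

\section{Discussion, Conclusion, Future Work}
For canonical generalized linear models we have found the worst-case power of $N$ in the CSC bound for KL balls. It is $\fd$ for fixed designs and $d$ under adaptive sampling. For fixed designs and $d=1$ the exponent is zero, in agreement with the classical factor $2$. For every $d\ge2$, Proposition~\ref{prop:lower} shows that no factor depending only on $d$ and $t$ exists.

\citet{GHB24} observed that a fixed polytope inscribed in the KL ball, in the space of means, eventually loses an exponential factor. Our polytope lies in the space of natural parameters, and it may extend well beyond the ball. This is harmless, because by Lemma~\ref{lem:simplex} its radius enters the regret only through a logarithm.

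Several questions remain open. We have not optimized the constant $C$, and Theorem~\ref{thm:adaptive} is the bound to use numerically. The remainder in Theorem~\ref{thm:main} contains a term $d\log d$, so we have not determined the leading constant when $d$ is a power of $N$. For i.i.d.\ data with odd $d$ and $n<4(d+1)t$, our upper and lower exponents differ by one. Finally, the matching lower bounds concern worst-case models, and well-conditioned designs behave much better. It would be of interest to know whether the expected number of vertices of a random polytope such as $\Pi$ determines the regret of each individual model.

\end{document}
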